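# WHEN THE FINAL CHECKPOINT SUFFICES FOR TRAINING DATA ATTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence functions attribute a model to its training data from one checkpoint, but their justification requires convergence. Unrolled differentiation applies at any stopping time, but it requires the entire training path. We prove that for logistic and softmax models the final checkpoint can replace the path long before convergence. At every horizon, the unrolled response equals an explicit function of the final Hessian, applied to the candidate's final gradient, up to root-mean-square error $O(\sigma\theta)$. Here $\theta$ is read from the training loss curve and is at most twice the distance travelled, and $\sigma$ compares gradient second moments with curvature. The response itself has size $\sqrt{D}$, where $D$ is the finite-horizon stability dimension. The relative error is therefore $O(\sigma\theta/\sqrt D)$. It has no further dependence on parameter count, class count, conditioning or epoch count, and it can vanish even when the Hessian changes by large factors during training. A matching lower bound shows that no estimator built on the final Hessian improves on $\theta/\sqrt D$. We extend the guarantee to complete leave-one-out retraining and to random reshuffling. For logistic regression with a power-law spectrum, the final-checkpoint prediction has vanishing relative error under early stopping, while damped influence functions fail for every choice of damping.

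## 1 INTRODUCTION

Training data attribution asks how a model would differ had one example been removed or replaced. Influence functions answer with the inverse Hessian at a minimizer (Koh & Liang, 2017). Training usually stops before a minimizer is reached, and this is one reason their predictions depart from retraining (Bae et al., 2022). Unrolled differentiation is exact to first order at any stopping time (Hara et al., 2019). Its answer, however, involves an ordered product containing the Hessian of every update.

Anonymous (2027) study how the visits to an example combine under this product. They measure the total response by the *finite-horizon stability dimension* (FHSD). Their estimator, PATHGRAM, replaces every Hessian on the path by the terminal one, and it is accurate in their experiments. Their error identity does not explain this accuracy, because it accumulates the curvature mismatch over all updates. This leaves a basic question: when does the final model retain what attribution needs to know about the path?

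Requiring the Hessian to stay nearly constant would be an unhelpful answer. Even in logistic regression, a unit change in the logits can change the curvature by a constant factor. We show that such changes affect only a bounded amount of response energy, and that the loss curve gives the bound. Whenever FHSD is much larger than this amount, the path can be discarded.

This paper establishes the following results.

- For log-linear models, one checkpoint determines the unrolled response with relative error $O(\sigma\theta/\sqrt{\mathrm{FHSD}})$ at every horizon (Theorem 2). It also determines the contribution of any set of epochs to the same absolute accuracy, so stages of training can cancel only within this error (Corollary 3).
- The rate is optimal among estimators that use only the final Hessian, even if they know all iterates and the loss curve (Theorem 4).
- The same formula predicts complete retraining after a deletion, under full-batch training and under random reshuffling (Theorems 5 and 6).
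- On random data with a power-law spectrum, the formula is consistent under early stopping and no damped influence function is (Theorem 7).

## 2 RELATED WORK

**Influence at a minimizer.** Finite-sample analyses of influence functions and their refinements work at a solution of the training problem with an invertible Hessian (Giordano et al., 2019; Fisher et al., 2022; Rubinstein & Hopkins, 2025). Mlodozeniec et al. (2025) connect unrolled derivatives to influence functions in the limit of infinitely long training. Our bounds hold at finite horizons, allow singular Hessians, and do not require a minimizer to exist.

**Attribution along the trajectory.** SGD-influence and iterative approximate cross-validation use curvature at every step (Hara et al., 2019; Luo et al., 2023). Deng et al. (2026) examine the error sources of trajectory-based methods. TracIn uses checkpoints and omits curvature (Pruthi et al., 2020). SOURCE treats gradients and Hessians as stationary within segments (Bae et al., 2024). Wei et al. (2025) work from the final model alone by changing the target to further training.

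Our estimator is the constant-curvature formula behind one-segment SOURCE and Proposition 5 of Anonymous (2027), evaluated at the last iterate. The formula is not new. To our knowledge, what is new is a guarantee that it predicts the original counterfactual without stationarity or convergence.

**Proof techniques.** Self-concordance compares logistic Hessians at distance $R$ within a factor $e^{O(R)}$ (Bach, 2010). This gives a small attribution error only for $R\ll1$, whereas our bound permits $R\ll\sqrt{\mathrm{FHSD}}/\sigma$. We freeze coefficients on dyadic time windows, as in classical parabolic regularity theory. For reshuffling we use the transposition coupling of Nagaraj et al. (2019) and Sherman et al. (2021), and the last-iterate argument of Shamir & Zhang (2013).

## 3 PROBLEM SETUP

Example $j\in[n]$ has a finite label set, an observed label $y_j$, and features $x_{jk}\in\mathbb R^p$ indexed by the labels. We scale the features so that $|x_{jk}-x_{jl}|\le1$. The model and losses are
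$$\pi_{jk}(w)\propto e^{x_{jk}^\top w},\qquad \ell_j(w)=-\log\pi_{jy_j}(w),\qquad F=\frac1n\sum_j\ell_j .$$
This class contains logistic regression, softmax heads on fixed features, their kernel versions and conditional random fields.

Except where reshuffling is specified, training is $w_{t+1}=w_t-\eta\nabla F(w_t)$ for $T$ steps with $0<\eta\le1$, so each step is one epoch. Write
$$\tau=\eta T,\qquad G_t=\nabla^2F(w_t),\qquad \Delta_t=F(w_t)-F(w_T),\qquad R=|w_T-w_0| .$$
The symbols $\lesssim$ and $\asymp$ and the letters $c,C$ refer to absolute constants unless stated otherwise.

### 3.1 WHY A CHANGING HESSIAN CAN STILL BE FROZEN

The following count is only intuition. Curvature matters over time $\tau$ when it is at least of order $1/\tau$. Changing it at that level in $k$ directions requires changing the predictions on a fraction $k/\tau$ of the data. Gradient descent cannot do this without lowering the loss by about $k/\tau$. Hence $\tau$ times the late loss drop limits the number of directions in which the path matters. FHSD counts all directions that carry a response, and it can be far larger.

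### 3.2 RESPONSES AND THEIR ENERGY

A random candidate specifies a change to the data through its *forcing* $f_t$. Deleting example $i$ gives $f_t=\nabla\ell_i(w_t)$. Replacing it by an example with loss $\ell'$ gives $f_t=\nabla\ell_i(w_t)-\nabla\ell'(w_t)$. The unrolled derivative of the parameters, scaled by $n$, satisfies
$$g_{t+1}=(I-\eta G_t)g_t+\eta f_t,\qquad g_0=0. \tag{1}$$
For epoch weights $\mathbf c\in[-1,1]^T$, let $g_t(\mathbf c)$ solve (1) with forcing $c_tf_t$.

For $A\succeq0$, put $|v|_A^2=v^\top Av$. For a vector $X$ depending on the candidate, put $\|X\|_A^2=\mathbb E|X|_A^2$ and $\|X\|=\|X\|_I$. We use the terminal metric
$$M=G_T+I/\tau .$$
Then $D=\|g_T\|_M^2$ is the FHSD of Anonymous (2027) in this metric. The term $G_T$ measures changes in the logits, and $I/\tau$ measures changes in the parameters.

## 4 THE FINAL CHECKPOINT DETERMINES THE RESPONSE

### 4.1 AN ERROR BOUND FROM THE LOSS CURVE

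Freezing both curvature and forcing at $w_T$ gives
$$\widehat g(\mathbf c)=\eta\sum_{t<T}c_t(I-\eta G_T)^{T-1-t}f_T .$$
With all weights equal to one, this is
$$\widehat g=\varphi(G_T)f_T,\qquad \varphi(\lambda)=\frac{1-(1-\eta\lambda)^T}{\lambda},\qquad \varphi(0)=\tau. \tag{2}$$
Since $(1-\eta\lambda)^T\le(1+\tau\lambda)^{-1}$ and $\varphi\le\min\{\tau,1/\lambda\}$, we have $1\le(\lambda+1/\tau)\varphi(\lambda)\le2$. Consequently
$$d\le\|\widehat g\|_M^2\le4d,\qquad\text{where } d=\mathbb E[f_T^\top M^{-1}f_T]. \tag{3}$$

**Definition 1 (Loss-curve index).** The index of a run is
$$\theta=\sqrt\tau\cdot\frac1T\sum_{t<T}\sqrt{\Delta_t}.$$

Every run has $\theta\le2R$. If $F$ has a minimizer and $\eta$ is fixed, then $\theta\to0$ as $T\to\infty$ (Appendix A.2).

Let $\sigma\ge1$ satisfy, for all $t\le T$,
$$\mathbb E[f_tf_t^\top]\preceq\sigma^2(G_t+I/\tau),\qquad \|f_t-f_T\|^2\le3\sigma^2\Delta_t. \tag{4}$$
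The first condition is a one-sided form of the Fisher identity.

For deletions we take $i$ uniform on $[n]$. We may restrict attention to a set $\mathcal I$ of examples by setting the forcing to zero for $i\notin\mathcal I$. The second condition is then automatic. The first holds whenever every example in $\mathcal I$ keeps label probability at least $\sigma^{-2}$ during training (Lemmas 8 and 9). Examples outside $\mathcal I$ are unconstrained.

**Theorem 2 (Final-checkpoint attribution).** *Under (4), every $\mathbf c\in[-1,1]^T$ satisfies*
$$\|g_T(\mathbf c)-\widehat g(\mathbf c)\|_M\le C\sigma\theta .$$
*In particular, $\widehat g$ has relative error at most $C\sigma\theta/\sqrt D$. The same bound holds for PATHGRAM at full rank, which freezes $G_T$ and retains $f_t$.*

By (3), the relative error is small once $\sigma^2\theta^2\ll d$. The quantities $\theta$ and $d$ come from the loss curve and the last checkpoint. The theorem also controls attribution scores. If a query gradient $m$ is drawn independently of the candidate and $\mathbb E[mm^\top]\preceq M$, then $m^\top\widehat g$ has mean squared error $O(\sigma^2\theta^2)$.

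The proof has three steps. A comparison inequality charges the difference between two responses to the Hellinger distance between the corresponding predictions. Each charge involves the response in a single direction, and any single direction carries only $O(\sigma^2)$ normalized energy, however large $D$ is. Finally, the loss drop bounds the Hellinger distance (Appendix A).

### 4.2 HOW MUCH CAN EPOCHS CANCEL?

Anonymous (2027) bound reinforcement between visits from above and note that visits can also cancel. Theorem 2 limits this cancellation.

**Corollary 3 (Stages reinforce).** *For $\mathbf c,\mathbf c'\in[0,1]^T$,*
$$\big|\mathbb E[g_T(\mathbf c)^\top Mg_T(\mathbf c')]-\mathbb E[\widehat g(\mathbf c)^\top M\widehat g(\mathbf c')]\big|\lesssim\sigma\theta(\sqrt d+\sigma\theta),$$
*and the second expectation is nonnegative.*

The bound follows from Cauchy–Schwarz and $\|\widehat g(\mathbf c)\|_M\le2\sqrt d$. Nonnegativity holds because the three matrices involved are nonnegative functions of $G_T$.

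### 4.3 A MATCHING LOWER BOUND

A *final-Hessian estimator* predicts the response of example $i$ by an arbitrary function of that example, $G_T$, all iterates and the loss curve. Influence functions with any damping, every spectral filter of $G_T$, and PATHGRAM at any rank have this form.

**Theorem 4 (Optimality).** *Let $1\le k\le m$ be integers, let $T\ge10m$, and let $n$ be a multiple of $T$. There are two binary logistic datasets, trained with $\eta=1$ and with all $n$ deletions as candidates, for which $\sigma^2=2$, $\theta^2\asymp k$ and $d\asymp m$. Every final-Hessian estimator has $\|\cdot\|_M$-error at least $c\theta$ on one of them.*

For bounded $\sigma$, the worst-case relative error is therefore of order $\theta/\sqrt d$ throughout the range $1\lesssim\theta^2\lesssim d$. Appendix C gives the construction.

## 5 FROM THE TANGENT TO COMPLETE RETRAINING

Let $w_t^{-i}$ be the run with the term $\ell_i$ omitted and everything else unchanged. The complete scaled effect is $u_t=n(w_t^{-i}-w_t)$, which we set to zero for $i\notin\mathcal I$.

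### 5.1 FULL-BATCH TRAINING

Let $D_*=\max_{t\le T}\|g_t\|^2_{G_t+I/\tau}$ be the peak FHSD of the run.

**Theorem 5 (Complete deletion).** *Suppose deletions satisfy (4) and $\tau(R+\log2T)\le cn$. Then*
$$\|u_T-\widehat g\|_M\lesssim\sigma\theta+\frac\tau n(R+\log2T)\sqrt{D_*}.$$

### 5.2 RANDOM RESHUFFLING

Now train with $w_{t+1}=w_t-\eta\nabla\ell_{j_t}(w_t)$ for $E$ independently shuffled epochs, so $T=nE$. The run without example $i$ skips its visits. We compute (2) from the full Hessian and the gradient of $\ell_i$ at the actual last iterate. The prediction does not use the data order.

To state its error, let $\bar w_t$ be the full-batch run with the same $w_0$, $\eta$ and $T$. Put $\bar R=|\bar w_T-w_0|$, and let $\bar d$ be the value of $d$ at $\bar w_T$ over all $n$ deletions.

**Theorem 6 (Reshuffled retraining).** *Let $\tau\le n$ and $\sigma\ge1$. Let $\mathcal I$ consist of the examples whose label probability is at least $\sigma^{-2}$ at $w_0,\dots,w_T$ and at $\bar w_T$. Then*
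$$\Big(\frac1\tau\,\mathbb E_{\rm order}\|u_T-\widehat g\|^2\Big)^{1/2}\lesssim\sigma\bar R+\sigma\tau\sqrt{\frac{\log2T}{nE}}+\frac{\tau^{3/2}}n+\sqrt{\frac{\bar d}E}.$$

The four terms account for curvature drift, gradient noise, nonlinearity and the timing of visits, respectively (Appendix B).

## 6 RANDOM DATA AND DAMPED INFLUENCE

The preceding conditions hold automatically in a standard nonparametric setting. Draw independent binary examples with features $x$ in the unit ball of a separable Hilbert space. Assume that the population logistic risk has a minimizer $w^*$, and that $\Sigma=\mathbb E[xx^\top]$ has eigenvalues $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$. The model may be misspecified. Start from $w_0=0$ and take all $n$ deletions as candidates. Constants in this section may depend on the distribution.

**Theorem 7 (Consistency before convergence).** *Let $n,\tau\to\infty$.*

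1. *For full-batch training with $\eta=1$ and $\tau=o(n^{\alpha/(\alpha+1)})$, with probability tending to one,*
$$\frac{\|u_T-\widehat g\|_M}{\|u_T\|_M}\le C\tau^{-1/(2\alpha)},\qquad \inf_{\gamma>0}\frac{\|u_T-(G_T+\gamma I)^{-1}f_T\|_M}{\|u_T\|_M}\ge c .$$
2. *For random reshuffling with $\tau^2\log T=O(n)$,*
$$\frac{\|u_T-\widehat g\|}{\|\widehat g\|}=O_P\big(\tau^{-1/(2\alpha)}+E^{-1/2}\big).$$

The horizon $n^{\alpha/(\alpha+1)}$ balances the usual bias bound $1/\tau$ against the variance $\tau^{1/\alpha}/n$. Part 1 covers every diverging horizon of smaller order. In this regime the final checkpoint contains enough information to predict retraining, and damped influence fails because it applies the wrong function to the Hessian. Appendix D gives the proof.

## 7 CONCLUSION

For log-linear models, the part of the response that depends on the training path has energy $O(\sigma^2\theta^2)$, while the total energy is FHSD. This gives FHSD an operational meaning: the larger it is, the more accurately one checkpoint reproduces unrolled differentiation. The rate is optimal for final-Hessian estimators, and the guarantee carries over to complete retraining and reshuffling. Whether a comparable principle holds when features are learned remains open. Appendix E records the limits of the results.

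## REFERENCES

Anonymous. Cross-epoch interactions in training data attribution. Under review at ICLR, 2027.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

J. Bae, N. Ng, A. Lo, M. Ghassemi, and R. Grosse. If influence functions are the answer, then what is the question? *NeurIPS*, 2022.

J. Bae, W. Lin, J. Lorraine, and R. Grosse. Training data attribution via approximate unrolling. *NeurIPS*, 2024.

J. Deng, P. Hu, S. Jin, H. Lu, J. T. Wang, S. Zhang, and J. W. Ma. How faithful is trajectory-based data attribution? Error sources, remedies, and practical guidelines. arXiv:2605.18814, 2026.

J. Fisher, L. Liu, K. Pillutla, Y. Choi, and Z. Harchaoui. Statistical and computational guarantees for influence diagnostics. arXiv:2212.04014, 2022.

R. Giordano, W. Stephenson, R. Liu, M. Jordan, and T. Broderick. A Swiss army infinitesimal jackknife. *AISTATS*, 2019.

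S. Hara, A. Nitanda, and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

Y. Luo, Z. Ren, and R. F. Barber. Iterative approximate cross-validation. *ICML*, 2023.

B. Mlodozeniec, I. Reid, S. Power, D. Krueger, M. Erdogdu, R. E. Turner, and R. Grosse. Distributional training data attribution: What do influence functions sample? *NeurIPS*, 2025.

D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.

G. Pruthi, F. Liu, S. Kale, and M. Sundararajan. Estimating training data influence by tracing gradient descent. *NeurIPS*, 2020.

I. Rubinstein and S. Hopkins. Rescaled influence functions: Accurate data attribution in high dimension. *NeurIPS*, 2025.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

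U. Sherman, T. Koren, and Y. Mansour. Optimal rates for random order online optimization. *NeurIPS*, 2021.

D. Wei, I. Padhi, S. Ghosh, A. Dhurandhar, K. N. Ramamurthy, and M. Chang. Final-model-only data attribution with a unifying view of gradient-based methods. *NeurIPS*, 2025.

## A PROOFS FOR FULL-BATCH TRAINING

This appendix proves Theorems 2 and 5. Write $\Phi_{t,s}=(I-\eta G_{t-1})\cdots(I-\eta G_s)$. We repeatedly telescope the inequality
$$\eta|v|_G^2\le|v|^2-|(I-\eta G)v|^2\qquad(0\preceq\eta G\preceq I). \tag{5}$$

### A.1 CURVATURE AND HELLINGER DISTANCE

The Hessian of $\ell_j$ is the covariance of its features under $\pi_j(w)$. With $z_{jkl}=x_{jk}-x_{jl}$ and $s_{jkl}=\sqrt{\pi_{jk}\pi_{jl}}$,
$$\nabla^2\ell_j=\sum_{k<l}s_{jkl}^2\,z_{jkl}z_{jkl}^\top,\qquad |z_{jkl}|\le1,\qquad\sum_{k<l}s_{jkl}^2\le\tfrac12. \tag{6}$$
Thus all Hessians are at most $I/2$, and all gradient steps are nonexpansive. Define
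$$h_j(w,w')^2=\sum_k\Big(\sqrt{\pi_{jk}(w)}-\sqrt{\pi_{jk}(w')}\Big)^2,\qquad h^2=\frac1n\sum_jh_j^2 .$$

**Lemma 8.** *For all $w,w'$:*

(a) $|\nabla\ell_j|\le1$ *and* $\nabla\ell_j\nabla\ell_j^\top\preceq\nabla^2\ell_j/\pi_{jy_j}$.

(b) $\nabla^2\ell_j(w')\preceq e^{2|w-w'|}\nabla^2\ell_j(w)$.

(c) *Both* $|\nabla\ell_j(w)-\nabla\ell_j(w')|^2$ *and* $\sum_{k<l}(s_{jkl}(w)-s_{jkl}(w'))^2$ *are at most* $h_j(w,w')^2$.

(d) $h_j(w,w')^2\le\ell_j(w)-\ell_j(w')-\nabla\ell_j(w')^\top(w-w')$.

*Proof.* Drop the index $j$. The gradient is $\sum_k\pi_kx_k-x_y$, which has norm at most one. Also, $\pi_y\nabla\ell\nabla\ell^\top$ is one summand of the covariance. This proves (a).

Each $\log\pi_k$ is 1-Lipschitz, so (6) gives (b).

For (c), the gradient difference is at most the total variation distance, which is at most $h$. Put $\beta=\sum_k\sqrt{\pi_k\pi_k'}$, so that $h^2=2(1-\beta)$. The sum over $k<l$ is at most half the sum over all ordered pairs. That half equals $1-\beta^2\le h^2$.

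The right side of (d) is $\mathrm{KL}(\pi'\Vert\pi)$. By Jensen's inequality it is at least $-2\log\beta\ge h^2$. ∎

### A.2 WHAT THE LOSS CURVE CONTROLS

Put $q_t=|\nabla F(w_t)|^2$. Nonexpansiveness makes $q_t$ nonincreasing. Convexity and smoothness give $\eta q_t/2\le F(w_t)-F(w_{t+1})\le\eta q_t$ and, for every $z$,
$$2\eta\big(F(w_{t+1})-F(z)\big)\le|w_t-z|^2-|w_{t+1}-z|^2. \tag{7}$$

**Lemma 9.** *A full-batch run satisfies:*

(a) $h(w_t,w_T)^2\le3\Delta_t$.

(b) $\eta(t+1)\sqrt{\Delta_t}\le\sqrt\tau\,\theta$. *For* $t\ge T/2$, *also* $\Delta_t\le16\,\frac{T-t}T\cdot\frac{\theta^2}\tau$.

(c) $\theta^2\le\sum_{t<T}\eta\Delta_t\le\frac52R^2$, $\ q_T\le10R^2/\tau^2$, *and* $|w_t-w_0|\le2R$ *for* $t\le T$.

*Proof.* Let $A_t=\eta\sum_{s=t}^{T-1}q_s$, so that $\Delta_t\le A_t\le2\Delta_t$. Lemma 8(d) gives
$$h(w_t,w_T)^2\le\Delta_t+\sqrt{q_T}\,|w_t-w_T|\le\Delta_t+A_t,$$
which proves (a).

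The first part of (b) follows because $\Delta_t$ is nonincreasing. At $s=\lfloor T/2\rfloor$ it gives $\Delta_s\le4\theta^2/\tau$. The second part follows because $A_t/(T-t)$ is nonincreasing.

For (c), use (7) with $z=w_T$. It gives $\sum_{t\ge1}\eta\Delta_t\le R^2/2$ and $|w_t-w_T|\le R$. Moreover $\eta q_0/2\le\Delta_0\le\sqrt{q_0}R$, so $\eta\Delta_0\le2R^2$. Cauchy–Schwarz gives the bound on $\theta$. Finally, $\Delta_t\ge\eta(T-t)q_T/2$ implies $\sum_t\eta\Delta_t\ge\tau^2q_T/4$. ∎

If $F$ has a minimizer, (7) shows that $\sqrt{F(w_t)-\min F}$ is square summable. Its partial sums are then $o(\sqrt T)$, so $\theta\to0$.

### A.3 COMPARING TWO RESPONSES

**Lemma 10 (Energy in one direction).** *Suppose a recursion of the form (1) satisfies $\mathbb E[f_sf_s^\top]\preceq\sigma^2(G_s+I/\tau)$ at each step. Then $\mathbb E(z^\top g_t)^2\le2\sigma^2\eta t$ for $|z|\le1$ and $t\le T$.*

*Proof.* Put $v_s=\Phi_{t,s+1}^\top z$. Then $z^\top g_t=\eta\sum_{s<t}v_s^\top f_s$. By Cauchy–Schwarz,
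$$\mathbb E(z^\top g_t)^2\le\sigma^2\eta t\sum_{s<t}\eta\big(|v_s|_{G_s}^2+|v_s|^2/\tau\big).$$
Since $v_{s-1}=(I-\eta G_s)v_s$, inequality (5) bounds the sum by two. ∎

The next lemma allows minibatches, so that it also applies in Appendix B.

**Lemma 11 (Hellinger comparison).** *Fix batches $B_t$ and points $w_t,w_t'$ for $a\le t<b$. Let $g,g'$ follow the update in (1), with the respective batch Hessians at these points and forcings $f,f'$. Suppose that $g_a=g_a'$, and that $\mathbb E(z^\top g_t)^2$ and $\mathbb E(z^\top g_t')^2$ are at most $V_t$ for all $|z|\le1$. With $h_t^2=|B_t|^{-1}\sum_{j\in B_t}h_j(w_t,w_t')^2$,*
$$\|g_b-g_b'\|\le\Big(3\sum_t\eta V_th_t^2\Big)^{1/2}+\Big(\mathbb E\Big[\sum_t\eta|f_t-f_t'|\Big]^2\Big)^{1/2}.$$

*Proof.* Fix a step and a candidate. By (6), the two Hessians are $G=\sum_\nu s_\nu^2z_\nu z_\nu^\top$ and $G'=\sum_\nu s_\nu'^2z_\nu z_\nu^\top$, with the same vectors $z_\nu$. Here $\sum s_\nu^2\le\frac12$, $\sum s_\nu'^2\le\frac12$, and $\sum(s_\nu-s_\nu')^2\le h_t^2$ by Lemma 8(c).

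Put $e=g-g'$, $X_\nu=z_\nu^\top g$, $Y_\nu=z_\nu^\top g'$ and $S=\sum_\nu(s_\nu X_\nu-s_\nu'Y_\nu)^2$. Expanding both sides verifies
$$e^\top(Gg-G'g')=S-\sum_\nu(s_\nu-s_\nu')^2X_\nu Y_\nu .$$
The identity $s^2X-s'^2Y=s(sX-s'Y)+s'(s-s')Y$ and Cauchy–Schwarz give
$$|Gg-G'g'|^2\le S+\sum_\nu(s_\nu-s_\nu')^2Y_\nu^2 .$$
Since $\eta\le1$, it follows that $|e-\eta(Gg-G'g')|^2\le|e|^2+\epsilon_t$, where
$$\epsilon_t=\eta\sum_\nu(s_\nu-s_\nu')^2\big(2|X_\nu Y_\nu|+Y_\nu^2\big).$$
Hence $|e_{t+1}|\le(|e_t|^2+\epsilon_t)^{1/2}+\eta|f_t-f_t'|$. By induction,
$$|e_b|\le\Big(\sum_t\epsilon_t\Big)^{1/2}+\sum_t\eta|f_t-f_t'|.$$
The weights $s_\nu,s_\nu'$ do not depend on the candidate, so $\mathbb E\epsilon_t\le3\eta V_th_t^2$. Taking $L^2$ norms completes the proof. ∎

### A.4 PROOF OF THEOREM 2

Put $m_k=\lfloor T/2^k\rfloor$ and $t_k=T-m_k$, and let $K$ be the first index with $m_K=0$. Call $[t_k,t_{k+1})$ the $k$th window. It contains at most $m_k$ steps.

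Define a hybrid response $g^{(k)}$ that uses $(G_t,c_tf_t)$ before time $t_k$ and $(G_T,c_tf_T)$ from then on. Then $g_T^{(0)}=\widehat g(\mathbf c)$ and $g_T^{(K)}=g_T(\mathbf c)$. With $e_k=g^{(k+1)}_{t_{k+1}}-g^{(k)}_{t_{k+1}}$,
$$g_T(\mathbf c)-\widehat g(\mathbf c)=\sum_{k<K}(I-\eta G_T)^{m_{k+1}}e_k. \tag{8}$$
We have $x(1-x)^m\le1/(m+1)$ on $[0,1]$, and $2m_{k+1}+1\ge m_k$. Therefore
$$|(I-\eta G_T)^{m_{k+1}}v|_M^2\le\frac{2|v|^2}{\eta m_k}. \tag{9}$$

Lemma 10 applies to every hybrid. Apply Lemma 11 on the $k$th window with $w_t'=w_T$ and $V_t=2\sigma^2\eta t$. By Lemma 9(a), (4) and Minkowski's inequality,
$$\|e_k\|^2\lesssim\sigma^2\sum_t\eta^2t\Delta_t+\sigma^2\Big(\sum_t\eta\sqrt{\Delta_t}\Big)^2,$$
where both sums range over that window.

For $k=0$, the first part of Lemma 9(b) bounds the right side by $C\sigma^2\tau\theta^2$. For $k\ge1$, the second part gives $\Delta_t\le16\cdot2^{-k}\theta^2/\tau$ throughout the window. In both cases,
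$$\|e_k\|^2\lesssim\sigma^2\,\eta m_k\,2^{-k}\theta^2 .$$
By (9), term $k$ of (8) has $\|\cdot\|_M$-norm $O(2^{-k/2}\sigma\theta)$. Summing over $k$ proves the bound.

Full-rank PATHGRAM differs from $\widehat g$ by $\eta\sum_t(I-\eta G_T)^{T-1-t}(f_t-f_T)$. Grouping this sum by windows gives the form (8), with only the forcing term in the bound on $\|e_k\|$. ∎

### A.5 PROOF OF THEOREM 5

**The remainder recursion.** This step covers both training schemes. Put $\delta=\tau/n\le1$. Split the batch Hessian as $G_t=G_t^{-i}+G_t^i$, where $G_t^i$ is the contribution of example $i$. Subtracting the two runs gives
$$u_{t+1}=(I-\eta\widetilde G_t)u_t+\eta f_t,$$
where $\widetilde G_t$ averages the batch Hessian without $i$ over the segment $[w_t,w_t^{-i}]$. Thus $|u_t|\le\sum_s\eta|f_s|\le\tau$, and the segment has length at most $\delta$.

Lemma 8(b) gives $e^{-2\delta}G_t^{-i}\preceq\widetilde G_t\preceq e^{2\delta}G_t^{-i}$. In particular $\widetilde G_t\preceq CG_t$, and
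$$|v^\top(G_t-\widetilde G_t)u|\le C\delta|v|_{G_t}|u|_{\widetilde G_t}+\|G_t^i\|_{\rm op}|v||u| .$$
The remainder $r=u-g$ satisfies $r_{t+1}=(I-\eta G_t)r_t+\eta(G_t-\widetilde G_t)u_t$. Testing against a unit vector and applying (5) to its backward propagation gives
$$\Big|\sum_{t=a}^{b-1}\eta\Phi_{b,t+1}(G_t-\widetilde G_t)u_t\Big|\lesssim\delta\Big(\sum_{t=a}^{b-1}\eta|u_t|^2_{\widetilde G_t}\Big)^{1/2}+\sum_{t=a}^{b-1}\eta\|G_t^i\|_{\rm op}|u_t|. \tag{10}$$

**The contribution of each window.** In full-batch training, $\|G_t^i\|_{\rm op}\le\delta/\tau$. Put $U=\max_{t\le T}\|u_t\|_{G_t+I/\tau}$, and let $\rho_k$ be the vector on the left of (10) for the $k$th window. Then
$$r_T=\sum_{k<K}\Phi_{T,t_{k+1}}\rho_k,\qquad\|\rho_k\|\lesssim\delta\sqrt{\eta m_k}\,U .$$

To propagate these vectors, repeat the hybrid argument from time $t_{k+1}$ with a fixed initial vector $v$ and no forcing. Lemma 11 applies with $V_t=|v|^2$. It gives $|e_j|^2\lesssim|v|^2\eta m_j2^{-j}\theta^2/\tau$ for $j>k$. By (9) and $\eta m_k\le2^{-k}\tau$,
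$$|\Phi_{T,t_{k+1}}v|_M\lesssim\frac{1+2^{-k}\theta}{\sqrt{\eta m_k}}\,|v| .$$
Hence $\|r_T\|_M\lesssim\delta(\theta+\log2T)U$.

**Closing the bound.** The same argument applies to every shorter horizon $t$. Its index is at most $4R$ by Lemma 9(c), and its metric dominates $G_t+I/\tau$. Therefore
$$U\le\sqrt{D_*}+C\delta(R+\log2T)U .$$
For small enough $c$ this yields $U\le2\sqrt{D_*}$. Adding the bound of Theorem 2 completes the proof. ∎

## B PROOFS FOR RANDOM RESHUFFLING

This appendix proves Theorem 6. Here $\mathbb E$ averages over the order, while $\|\cdot\|$ continues to average over candidates.

### B.1 RESHUFFLED AND FULL-BATCH ITERATES

**Lemma 12.** *Let $\psi_1,\dots,\psi_n$ be fixed convex functions with Hessians at most $I/2$. From a fixed point at any time $a$, run reshuffled iterates $x_t$ and full-batch iterates $\bar x_t$. Put*
$$e_t=x_t-\bar x_t,\qquad b_t=\nabla\psi_{j_t}(x_t)-\nabla\psi_{j_t}(\bar x_t),$$
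$$\beta_t^2=\frac1n\sum_j|\nabla\psi_j(\bar x_t)|^2,\qquad\gamma_t^2=\mathbb E|\nabla\psi_{j_t}(x_t)|^2 .$$
*Then, with sums over $a\le t<T$,*
$$\max_{t\le T}\mathbb E|e_t|^2+\sum_t\eta\,\mathbb E[b_t^\top e_t]\lesssim\eta^2\sum_t(\beta_t^2+\gamma_t^2).$$

*Proof.* Let $\zeta_j$ be $\nabla\psi_j(\bar x_t)$ minus its average over $j$. Cocoercivity gives $|b_t|^2\le b_t^\top e_t/2$, so
$$|e_{t+1}|^2\le|e_t|^2-\eta b_t^\top e_t+2\eta^2|\zeta_{j_t}|^2-2\eta\zeta_{j_t}^\top e_t .$$
Choose $s$ uniformly from the epoch containing $t$. Let primes denote the run with positions $s$ and $t$ exchanged. Averaging over $s$ gives $\mathbb E[\zeta_{j_s}^\top e_t]=0$. The exchange preserves the law of the order, so $\mathbb E[\zeta_{j_t}^\top e_t']=0$.

The difference $x_t-x_t'$ vanishes unless $a\le s<t$. In that case its norm is at most $\eta|\nabla\psi_{j_s}(x_s)-\nabla\psi_{j_t}(x_s)|$. The pairs $(x_s,j_s)$ and $(x_s,j_t)$ have the same law. Therefore
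$$|\mathbb E[\zeta_{j_t}^\top e_t]|\le\frac{2\eta\beta_t}n\sum_s\gamma_s\le\eta\Big(\beta_t^2+\frac1n\sum_s\gamma_s^2\Big),$$
where $s\in[a,t)$ ranges within the epoch. Summing over $t$ proves the claim. ∎

We use two cases. For $\psi_j=\ell_j$, Lemma 8(a) and (d) give
$$\max_t\mathbb E|w_t-\bar w_t|^2+\sum_t\eta\,\mathbb E\,h_{j_t}(w_t,\bar w_t)^2\lesssim\eta\tau. \tag{11}$$
For $\psi_j(x)=\frac12x^\top H_jx$, the bound $|H_jx|^2\le|x|_{H_j}^2$ and (5) give
$$\mathbb E|x_T-\bar x_T|^2\lesssim\eta|x_a|^2. \tag{12}$$

**Lemma 13.** $\tau\,\mathbb E\,h(w_T,\bar w_T)^2\lesssim\bar R^2+\eta\tau\log2T$.

*Proof.* Extend the run by one step of a fresh epoch. The exchange used above moves $w_k$ by at most $2\eta$ when $k\le t$. The losses are 1-Lipschitz, so $|\mathbb E\ell_{j_t}(w_k)-\mathbb EF(w_k)|\le2\eta$. For every $z$, convexity gives
$$2\eta\big(\ell_{j_t}(w_t)-\ell_{j_t}(z)\big)\le|w_t-z|^2-|w_{t+1}-z|^2+\eta^2 .$$

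Let $S_m$ be the average of the last $m$ values among $\mathbb EF(w_0),\dots,\mathbb EF(w_T)$. Taking $z=\bar w_T$ gives $S_{T+1}\le F(\bar w_T)+\bar R^2/(2\tau)+3\eta$. Taking $z=w_{T-m}$ and summing from $t=T-m$ gives $S_{m+1}\le\mathbb EF(w_{T-m})+5\eta$. Equivalently, $S_m\le S_{m+1}+5\eta/m$. Hence
$$\mathbb EF(w_T)-F(\bar w_T)\lesssim\bar R^2/\tau+\eta\log2T .$$
By Lemma 8(d), it remains to bound $\tau|\nabla F(\bar w_T)|\,\mathbb E|w_T-\bar w_T|$. Lemma 9(c) and (11) bound this by $C\bar R\sqrt{\eta\tau}$. ∎

### B.2 PROOF OF THEOREM 6

We pass from $u_T$ to $\widehat g$ in five steps. Each error is measured by $(\mathbb E\|\cdot\|^2/\tau)^{1/2}$. Steps 1, 2 and 5 begin with bounds for a fixed order, so $\mathcal I$ is fixed there. Steps 3 and 4 bound the error summed over all $i\in[n]$, so the dependence of $\mathcal I$ on the order is harmless.

**Step 1: linearization.** Let $g$ solve (1) with $G_t=\nabla^2\ell_{j_t}(w_t)$ and $f_t=n\mathbf 1\{j_t=i\}\nabla\ell_i(w_t)$. The vector $u_t$ is a sum of propagated impulses of total initial size at most $\tau$. Applying (5) to each impulse gives $(\sum_t\eta|u_t|_{\widetilde G_t}^2)^{1/2}\le\tau$. Also $\sum_t\eta\|G_t^i\|_{\rm op}\le\eta E=\delta$. By (10), $|u_T-g_T|\lesssim\delta\tau$. The error is $O(\tau^{3/2}/n)$.

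**Step 2: freezing at $\bar w_T$.** Let $g'$ follow the same order, with every gradient and Hessian evaluated at $\bar w_T$. Each candidate has at most $E$ nonzero forcing terms. In the notation of Lemma 10, Cauchy–Schwarz and Lemma 8(a) give
$$\frac1n\sum_{i\in\mathcal I}(z^\top g_t)^2\le\eta nE\sum_{s<t:\,j_s\in\mathcal I}\eta\big(v_s^\top\nabla\ell_{j_s}(w_s)\big)^2\le\sigma^2\tau\sum_{s<t}\eta|v_s|_{G_s}^2\le\sigma^2\tau .$$
The same bound holds for $g'$.

Put $h_t=h_{j_t}(w_t,\bar w_T)$. The same use of Cauchy–Schwarz, with Lemma 8(c), bounds the squared forcing term of Lemma 11 by $\tau\sum_t\eta h_t^2$. That lemma therefore gives
$$\|g_T-g_T'\|^2\lesssim\sigma^2\tau\sum_t\eta h_t^2 .$$
Apply the triangle inequality for $h_{j_t}$ through $\bar w_t$. By (11), Lemma 9 and the uniformity of $j_t$, we have $\mathbb E\sum_t\eta h_t^2\lesssim\eta\tau+\bar R^2$. The error is $O(\sigma\bar R+\sigma\sqrt{\eta\tau})$.

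**Step 3: averaging the Hessians.** Put $\xi=\nabla\ell_i(\bar w_T)$ and $\bar G=\nabla^2F(\bar w_T)$. Let $s_e$ be the visit to $i$ in epoch $e$, and define
$$g''=\eta n\sum_{e=1}^E(I-\eta\bar G)^{T-1-s_e}\xi .$$
The vector $g_T'$ is the same sum with reshuffled products in place of powers.

The law of the order given $s_e=s$ is obtained from a uniform order by transposing $i$ into position $s$. This changes at most one factor after time $s$, by at most $\eta$ in norm. By (12), each product applied to $\xi$ therefore differs from the corresponding power by $O(\sqrt\eta)$ in $L^2$. Summing over the $E$ visits gives $\mathbb E|g_T'-g''|^2\lesssim\tau^2\eta$. The error is $O(\sqrt{\eta\tau})$.

**Step 4: averaging the visit times.** The times $s_e$ are independent and uniform within their epochs, so $\mathbb Eg''=\varphi(\bar G)\xi$. Along an eigenvector with eigenvalue $\lambda$, the scalar multiplier has variance at most
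$$\eta^2n\sum_{m<T}(1-\eta\lambda)^{2m}\le\eta n\varphi(\lambda)\le\frac{2\tau/E}{\lambda+1/\tau}.$$
The error is at most $\sqrt{2\bar d/E}$.

**Step 5: returning to $w_T$.** Compare the two full-batch recursions frozen at $\bar w_T$ and at $w_T$. Lemma 10 applies to both by the definition of $\mathcal I$. Lemma 11 gives
$$\|\varphi(\bar G)\xi-\widehat g\|^2\lesssim\sigma^2\tau^2h(w_T,\bar w_T)^2 .$$
By Lemma 13, the error is $O(\sigma\bar R+\sigma\sqrt{\eta\tau\log2T})$.

Adding the five errors and substituting $\eta=\tau/(nE)$ proves the theorem. ∎

## C PROOF OF THE LOWER BOUND

This appendix proves Theorem 4. A feature $x$ denotes the loss $\log(1+e^{-x^\top w})$, and $\mathsf s$ denotes the sigmoid. Each feature below occurs $n/T$ times. Training starts at zero.

**The first dataset.** Take $k$ orthogonal blocks, each with orthonormal vectors $e_1,e_2,e_3$. Each block contains four *probe* features and four *target* features:
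$$\text{probes: }\ \frac{e_1\pm e_2}{\sqrt2},\ \ \pm a e_3;\qquad\quad\text{targets: }\ \pm e_2,\ \ \pm e_3 .$$
Add $m$ further orthonormal vectors $v$, each with features $\pm v$. This uses $(8k+2m)n/T\le n$ examples. Give the remaining examples feature zero.

By symmetry only the $e_1$ coordinates move. Write each as $\sqrt2\,b_t$. Then
$$b_0=0,\qquad b_{t+1}=b_t+\mathsf s(-b_t)/T .$$
Thus $b_t\le1/2$, and every increment lies in $[1/(3T),1/(2T)]$. The Hessian is diagonal. Its entries along $e_2$ and $e_3$ are
$$\mu_t=\frac{\mathsf s'(b_t)+1/2}T\qquad\text{and}\qquad\frac{a^2/2+1/2}T .$$
The path does not depend on $a$, so we may choose $a^2=2\mathsf s'(b_T)\le1/2$. The second entry then equals $\mu_T$.

**The second dataset.** Exchange $e_2$ and $e_3$ in the probes only. The iterates, loss curve, final Hessian and target examples are unchanged. A final-Hessian estimator therefore gives each target the same prediction on both datasets.

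**The parameters.** All label probabilities are at least $1/2$, so (4) holds with $\sigma^2=2$. We have $\Delta_t\asymp k(T-t)/T^2$, and hence $\theta^2\asymp k$. Also $M\asymp I/T$, and every nonzero feature has a gradient of norm $\asymp1$. Thus $d\asymp k+m\asymp m$.

**The responses.** A target has constant forcing of norm $1/2$. Its responses on the two datasets are parallel, with lengths
$$\frac12\sum_{s<T}\prod_{s<t<T}(1-\mu_t)\qquad\text{and}\qquad\frac12\sum_{s<T}(1-\mu_T)^{T-1-s}.$$
We have $\mu_T\le\mu_t\le3/(4T)$, so every product is at least $1/4$. For $t\le T/2$, the bounds $b_t\le1/4$ and $b_T\ge1/3$ give $\mu_t-\mu_T\ge c/T$.

Each $s\le T/4$ is followed by at least $T/5$ such steps, so the two lengths differ by at least $c'T$. Targets form a fraction $4k/T$ of the data, and $M\succeq I/T$. Restricted to the targets, the two responses are therefore at $\|\cdot\|_M$-distance at least $2c'\sqrt k$. A common prediction is at least half this far from one of them. ∎

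## D PROOF FOR RANDOM DATA

This appendix proves Theorem 7. Absorb each label into its feature. Training stays in the span of the sample, so the finite-dimensional results apply. Unqualified estimates below hold with probability tending to one.

**Covariance.** Let $\widehat\Sigma$ be the empirical second moment. Put $N=\Sigma+I/\tau$, $\widehat N=\widehat\Sigma+I/\tau$ and $m=\operatorname{Tr}(\Sigma N^{-1})\asymp\tau^{1/\alpha}$. In both parts of the theorem, $\tau m/n\to0$. Since $x^\top N^{-1}x\le\tau$,
$$\mathbb E\big\|N^{-1/2}(\widehat\Sigma-\Sigma)N^{-1/2}\big\|_{\rm HS}^2\le\tau m/n .$$
The same quantity bounds the variance of $\operatorname{Tr}(\widehat\Sigma N^{-1})$. Hence
$$(1-o_P(1))N\preceq\widehat N\preceq(1+o_P(1))N,\qquad\operatorname{Tr}(\widehat\Sigma\widehat N^{-1})\lesssim m. \tag{13}$$
The gradients at $w^*$ have mean zero, so $\nu^2:=|\nabla F(w^*)|^2_{\widehat N^{-1}}=O_P(m/n)$. In particular $\tau\nu^2=o_P(1)$.

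**The full-batch path is bounded.** Put $r=\max_t|w_t-w^*|$. The scalar logistic loss $\psi$ satisfies $\psi''(a+b)\ge e^{-|b|}\psi''(a)$. Integrating twice gives
$$\psi(a+b)-\psi(a)-\psi'(a)b\ge\psi''(a)\big(e^{-|b|}+|b|-1\big)\ge\frac{\psi''(a)\,b^2}{2+|b|}.$$
With $v=w_t-w^*$, it follows that
$$F(w^*)-F(w_t)\le\nu\Big(|v|_{\widehat\Sigma}+\frac r{\sqrt\tau}\Big)-\frac{c|v|_{\widehat\Sigma}^2}{2+r}\le C(2+r)\nu^2+\frac{\nu r}{\sqrt\tau}.$$
Summing (7) with $z=w^*$ yields
$$r^2\le|w^*|^2+C(2+r)\tau\nu^2+2r\sqrt\tau\,\nu .$$
Thus $r\le|w^*|+1$ for any $\eta\le1$. Consequently $R$, $\theta$ and $\sigma$ are bounded.

**The signal.** At any point of bounded norm, the Hessian $G$ and the second moment of the example gradients are both comparable to $\widehat\Sigma$ in the semidefinite order. Let $\mu_k$ be the eigenvalues of $G$. For every function $\chi$,
$$\|\chi(G)\nabla\ell_i\|^2\asymp\sum_k\mu_k\chi(\mu_k)^2. \tag{14}$$

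Fix $a>0$. By (13) and the min–max principle, the indices $k\in[a\tau^{1/\alpha},2a\tau^{1/\alpha}]$ satisfy
$$\tau\mu_k\in J_a:=[ca^{-\alpha},Ca^{-\alpha}],$$
where $c$ and $C$ do not depend on $a$. Combining the case $a=1$ with (3), (13) and (14) gives
$$\|\widehat g\|^2/\tau\asymp\|\widehat g\|_M^2\asymp d\asymp\tau^{1/\alpha}. \tag{15}$$
Theorem 2, applied at every shorter horizon, also gives $D_*\lesssim\tau^{1/\alpha}$.

**Part 1.** Here $T=\tau$ and $\tau/n=o(\tau^{-1/\alpha})$. Theorem 5 gives $\|u_T-\widehat g\|_M=O(1)$. Together with (15), this proves the first claim.

For the second claim, choose two disjoint bands $J_a$ and $J_{a'}$. Uniformly for $x$ in these bands,
$$\frac\tau{\varphi(x/\tau)}-x\longrightarrow\frac x{e^x-1},$$
and the limit is strictly decreasing. For the filter $(\lambda+\gamma)^{-1}$, the corresponding quantity is the constant $\tau\gamma$. Whatever $\gamma$ is, the two quantities differ by at least a fixed constant throughout one of the bands.

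Since $\tau/\varphi$ is bounded on the bands, we get $|\varphi(\lambda)-(\lambda+\gamma)^{-1}|\ge c\tau$ there, uniformly in $\gamma$. By (14),
$$\|\widehat g-(G_T+\gamma I)^{-1}f_T\|_M^2\gtrsim\tau^{1/\alpha}.$$
The triangle inequality and (15) prove the second claim.

**Part 2.** Condition on the data. A transposition within an epoch changes $|w_t-\bar w_t|$ by at most $4\eta$. The martingale obtained by revealing the indices one at a time therefore has increments at most $4\eta$. Azuma's inequality, (11) and a union bound give
$$\max_t|w_t-\bar w_t|\lesssim\sqrt{\eta\tau\log2T}=O(1).$$
Thus $\mathcal I=[n]$ for a constant $\sigma$, and (15) holds at $w_T$. Theorem 6 and Markov's inequality give
$$\|u_T-\widehat g\|/\sqrt\tau=O_P\big(1+\tau^{1/(2\alpha)}E^{-1/2}\big).$$
Dividing by $\|\widehat g\|/\sqrt\tau\asymp\tau^{1/(2\alpha)}$ completes the proof. ∎

## E SCOPE OF THE GUARANTEES

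The results concern fixed features and a constant step size. They do not cover feature learning, including the nonlinear adapters in the experiments of Anonymous (2027).

All errors are averaged over candidates. The gain of $\sqrt D$ concerns the whole response, or queries spread across its directions. For one prescribed readout $m$, Theorem 2 gives error $C\sigma\theta|m|_{M^{-1}}$. This need not be small relative to the score unless $\theta$ is small.

For replacements by held-out examples, the second condition in (4) is an assumption. The complete-retraining theorems are stated for deletions, and Theorem 6 uses batch size one and the parameter norm. Theorem 4 establishes optimality of the term $\theta$ for bounded $\sigma$. We do not claim that the additional terms in Theorems 5 and 6 are optimal.
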